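# A short proof of the bias bounds for centered plug-in Wasserstein estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papp and Sherlock proved three properties of their centered plug-in estimator of the squared 2-Wasserstein distance. It is conservative when the optimal transport map is a contraction, its mean is at most an explicit multiple of the distance, and its bias is unaffected by shifts. We give a simpler proof of all three, with the same hypotheses and the same constant. We write the mean of the estimator as a difference of squared distances from two points of $L^2$ to one set. The first property then follows by adding two tangent-plane inequalities, the second from the triangle inequality, and the third by expanding a square. No Legendre transform, strong convexity or inverse transport map is needed.

*Keywords:* Wasserstein distance, plug-in estimation, bias, contractive optimal transport

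## 1 Introduction

The Wasserstein distance between two distributions is commonly estimated by the distance between two samples. This estimate is too large on average, and it stays positive even when the distributions coincide. Papp and Sherlock (2022) correct it by subtracting the squared distance between two samples from a single distribution. Their main theorem (Theorem 1 there and here) describes the bias of the resulting estimator $U$ at every sample size and in every dimension.

Their proof treats the three parts of the theorem separately. For the central part, it inverts the transport map, identifies the inverse with the gradient of a Legendre transform, and invokes the duality between smoothness and strong convexity.

We obtain all three parts from one picture. There are random vectors $X,Y$ and a set $\mathcal R$ of random vectors such that, in $L^2$,

$$\mathbb E[U]=\operatorname{dist}(Y,\mathcal R)^2-\operatorname{dist}(X,\mathcal R)^2,\qquad \mathcal W_2(\mu,\nu)=\|Y-X\|.$$

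The theorem is therefore a statement about the triangles $XYZ$ with $Z\in\mathcal R$. The only step beyond Euclidean geometry is that, for a contractive map, the angle at $X$ is never acute. We deduce this from the fact that a convex function lies above its tangent planes.

Section 2 states the two standard facts that we assume. Section 3 states the theorem, discusses its hypothesis and compares our argument with earlier ones. Section 4 comments on its scope. The complete proof is in Appendix A.1.

## 2 Wasserstein distances and their plug-in estimators

We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product on $\mathbb R^d$. For square-integrable random vectors, we write $\langle A,B\rangle=\mathbb E[A\cdot B]$ and $\|A\|^2=\mathbb E|A|^2$. The 2-Wasserstein distance is

$$\mathcal W_2(\mu,\nu)=\inf\{\|A-B\| : A\sim\mu,\ B\sim\nu\}.$$

We work under the standing assumption of Papp and Sherlock.

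**(A0)** Both $\mu$ and $\nu$ are probability distributions on $\mathbb R^d$ with Lebesgue densities and finite second moments.

**Brenier's theorem** (Brenier, 1991; Villani, 2003, Theorem 2.12). Up to $\nu$-null sets, exactly one gradient of a convex function, $T=\nabla\varphi$, pushes $\nu$ forward to $\mu$. For $Y\sim\nu$, the coupling $(T(Y),Y)$ attains $\mathcal W_2(\mu,\nu)$.

**The assignment formula** (Peyré and Cuturi, 2019, Proposition 2.1). For any points $x_{1:n},y_{1:n}$ of $\mathbb R^d$,

$$\mathcal W_2^2\Big(\frac1n\sum_{i=1}^n\delta_{x_i},\ \frac1n\sum_{i=1}^n\delta_{y_i}\Big)=\min_\sigma\frac1n\sum_{i=1}^n|y_i-x_{\sigma(i)}|^2,\tag{1}$$

where $\sigma$ ranges over the permutations of $\{1,\dots,n\}$.

The original proof also uses both facts. We need nothing else from optimal transport.

## 3 The centered estimator

Take three independent i.i.d. samples $\bar X_{1:n}\sim\mu$, $X_{1:n}\sim\mu$ and $Y_{1:n}\sim\nu$, with empirical measures $\bar\mu_n$, $\mu_n$ and $\nu_n$. The centered estimator is

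$$U=\mathcal W_2^2(\bar\mu_n,\nu_n)-\mathcal W_2^2(\bar\mu_n,\mu_n).$$

### 3.1 Bounds on the bias

Theorem 1 gives a sufficient condition for $U$ to be conservative, bounds its mean, and shows that its bias does not depend on location.

**Definition 1** (Contractive optimal transport). The notation $\nu\overset{\text{cot}}{\rightsquigarrow}\mu$ means that the Brenier map from $\nu$ to $\mu$ can be taken to be $T=\nabla\varphi$, with $\varphi:\mathbb R^d\to\mathbb R$ convex and differentiable and $T$ 1-Lipschitz.

**Theorem 1** (Papp and Sherlock). *Assume (A0) and let $n\ge1$.*

*(i) If $\nu\overset{\text{cot}}{\rightsquigarrow}\mu$, then $\mathbb E[U]\ge\mathcal W_2^2(\mu,\nu)$.*

*(ii) In all cases, $|\mathbb E[U]|\le K\,\mathcal W_2(\mu,\nu)$ with $K=3(\mathbb E_\mu|X|^2)^{1/2}+(\mathbb E_\nu|Y|^2)^{1/2}$.*

*(iii) Translating $\mu$ or $\nu$ does not change the bias $\mathbb E[U]-\mathcal W_2^2(\mu,\nu)$.*

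The argument for part (ii) also bounds the bias in terms of the centering term, which a user of $U$ has already computed. This bound does not require contractivity.

**Proposition 1.** *Assume (A0) and let $\rho_n=\mathbb E[\mathcal W_2^2(\bar\mu_n,\mu_n)]^{1/2}$. Then*

$$\big|\mathbb E[U]-\mathcal W_2^2(\mu,\nu)\big|\le2\rho_n\,\mathcal W_2(\mu,\nu).$$

### 3.2 Interpreting the contraction condition

Definition 1 imposes the Lipschitz bound on all of $\mathbb R^d$, which is how Papp and Sherlock use it (see their Lemmas 3, 4 and 6). The next example, verified in Appendix A.3, shows that a bound on the support of $\nu$ alone would not suffice.

**Example 1.** Let $a=(3,0)$ and $b=(1,2)$. Let $\nu$ be uniform on the two discs of radius $\varepsilon$ centered at $\pm a$, and let $\mu$ be uniform on those centered at $\pm b$. For small $\varepsilon$, the Brenier map is 1-Lipschitz on the support of $\nu$. Yet for $n=1$ we have $\mathbb E[U]=4<8=\mathcal W_2^2(\mu,\nu)$.

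### 3.3 Related arguments

**The original proof.** From Papp and Sherlock (Appendices A.1.2–A.1.4) we keep the idea of drawing the pairs $(X_i,Y_i)$ from the optimal coupling. The remaining steps are replaced as follows.

- For (i), they use the Brenier maps in both directions, the conjugacy of the two potentials, and a cited duality theorem for smooth and strongly convex functions. We use only the map named in the hypothesis, and two tangent-plane inequalities.
- For (ii), they split $\mathbb E[U]$ into two terms, which they bound using Minkowski's inequality, the convexity of a maximum and two applications of Cauchy–Schwarz. We factor a difference of squares and use the triangle inequality.
- For (iii), they cite a decomposition of $\mathcal W_2^2$ into a mean part and a centered part. This is already easy, and we do the underlying computation directly.

They also report that a preprint version of Manole et al. (2024) contains a result similar to (i).

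**Stability of transport plans.** The inequality in our Lemma 1 is known. It is the stability estimate of Ambrosio, reported by Gigli (2011) and stated for transport plans by Li and Nochetto (2021, Proposition 3.1). These works use the strong convexity of the conjugate $\varphi^*$, as do Balakrishnan and Manole (2025).

The shortest version we know of is in Wang and Wang (2026, equation (9) and Lemma 7). They identify the excess transport cost with an integrated Fenchel gap. They then bound the gap by inserting the quadratic upper bound for a smooth function into the definition of $\varphi^*$. Our test point $V$ is the same as theirs and is classical (Nesterov, 2004, Theorem 2.1.5). Our proof needs neither the conjugate nor the gap identity. It uses the splitting of $|\cdot|^2/2$ into two convex functions, an idea due to Moreau (1965), and the potentials cancel by equality in law.

**Projections in the convex order.** Gozlan and Juillet (2020) characterize contractive Brenier maps through Wasserstein projections in the convex order. Gozlan, Malamut and Ohta (2026) derive a Pythagorean inequality for these projections by working in $L^2$. Our geometric picture is close to theirs, but we use none of their results.

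## 4 Discussion

The ingredients of our proof are classical. The simplification comes from expressing both terms of $\mathbb E[U]$ as distances to one set, and from working with $\varphi$ throughout instead of passing to its conjugate. We close with two comments on scope.

**Densities.** Absolute continuity serves only to provide the Brenier map. Appendix A.1 applies unchanged to any $\mu,\nu$ with finite second moments, provided that in (i) some optimal coupling has the form $(T(Y),Y)$ with $T$ as in Definition 1.

**Dependent samples.** Like the original, our proof of (i) uses that $T$ carries the law of the whole sample $Y_{1:n}$ to that of $X_{1:n}$. This generally fails for the output of two Markov chains, and we make no claim in that setting.

## Appendix A: Analysis for Section 3

### A.1 Proof of Theorem 1

The value of $\mathbb E[U]$ depends only on the laws of $(\bar X_{1:n},Y_{1:n})$ and $(\bar X_{1:n},X_{1:n})$. We may therefore take $(X_i,Y_i)$ and $(\bar X_i,\bar Y_i)$, for $i\le n$, to be $2n$ independent draws from an optimal coupling of $\mu$ and $\nu$.

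Let $I$ be uniform on $\{1,\dots,n\}$ and independent of these draws. Set

$$X=X_I,\qquad Y=Y_I,\qquad \mathcal R=\{\bar X_{\sigma(I)}\}_\sigma,\qquad r(A)=\inf_{Z\in\mathcal R}\|A-Z\|,$$

where $\sigma$ ranges over all random permutations that are measurable functions of the draws. Conditionally on the draws, $\sigma(I)$ is uniform. Hence

$$(\bar X_{\sigma(I)},\bar Y_{\sigma(I)})\ \text{ has the same law as }\ (X,Y).\tag{2}$$

We have $\|Y-\bar X_{\sigma(I)}\|^2=\mathbb E\big[\frac1n\sum_i|Y_i-\bar X_{\sigma(i)}|^2\big]$. This is minimized by letting $\sigma$ be an optimal assignment, say the first in lexicographic order. The same holds with $X$ in place of $Y$. By (1) and the optimality of the coupling,

$$r(Y)^2=\mathbb E[\mathcal W_2^2(\bar\mu_n,\nu_n)],\qquad r(X)^2=\mathbb E[\mathcal W_2^2(\bar\mu_n,\mu_n)],\qquad\|Y-X\|=\mathcal W_2(\mu,\nu).\tag{3}$$

#### A.1.1 Proof of Theorem 1(i)

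Lemma 1 says that the angle at $X$ is not acute.

**Lemma 1.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex with 1-Lipschitz gradient $T$. Let $Y,Y'$ be square-integrable random vectors with the same law, and set $X=T(Y)$ and $Z=T(Y')$. Then*

$$\|Y-Z\|^2\ge\|Y-X\|^2+\|X-Z\|^2.$$

*Proof.* The function $\psi=\frac12|\cdot|^2-\varphi$ is also convex, because its gradient $\mathrm{id}-T$ is monotone by Cauchy–Schwarz. Put $D=\nabla\psi(Y)=Y-X$ and $V=Z+D$. The tangent planes of $\varphi$ at $Y'$ and of $\psi$ at $Y$ give

$$\begin{aligned}\varphi(V)&\ge\varphi(Y')-Z\cdot Y'+Z\cdot V,\\ \psi(V)&\ge\psi(Y)-D\cdot Y+D\cdot V.\end{aligned}$$

All terms are integrable, as $T$ grows at most linearly and $\varphi$ at most quadratically. By equality in law, $\varphi(Y')-Z\cdot Y'$ has the same mean as $\varphi(Y)-X\cdot Y$. Add the two lines and take expectations. Since $X+D=Y$ and $Z+D=V$, we get

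$$\tfrac12\|V\|^2\ge\tfrac12\|Y\|^2-\|Y\|^2+\|V\|^2.$$

Thus $\|V\|\le\|Y\|$, that is, $\|Z+D\|\le\|X+D\|$. As $\|Z\|=\|X\|$, this means $\langle D,X-Z\rangle\ge0$. Expanding the square of $Y-Z=D+(X-Z)$ gives the claim. ∎

Under the hypothesis of (i), our coupling has $X_i=T(Y_i)$ and $\bar X_i=T(\bar Y_i)$. By (2), Lemma 1 applies to every $Z=\bar X_{\sigma(I)}\in\mathcal R$, with $Y'=\bar Y_{\sigma(I)}$. Taking the infimum over $Z$ gives

$$r(Y)^2\ge\|Y-X\|^2+r(X)^2,$$

which is (i) by (3). ∎

#### A.1.2 Proof of Theorem 1(ii)

By (2), every $Z\in\mathcal R$ has $\|Z\|=\|X\|$. The triangle inequality gives

$$|r(Y)-r(X)|\le\|Y-X\|,\qquad r(X)\le2\|X\|,\qquad r(Y)\le\|X\|+\|Y\|.$$

By (3), it follows that

$$|\mathbb E[U]|=|r(Y)-r(X)|\,\big(r(Y)+r(X)\big)\le\mathcal W_2(\mu,\nu)\,\big(3\|X\|+\|Y\|\big).\qquad∎$$

#### A.1.3 Proof of Theorem 1(iii)

Translate $\mu$ and its samples by $u$, and translate $\nu$ and its sample by $v$. The term $\mathcal W_2^2(\bar\mu_n,\mu_n)$ does not change. The cost $\|A-B\|^2$ of every coupling of $\mu$ and $\nu$ changes by the same constant,

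$$|u-v|^2+2(u-v)\cdot(\mathbb E[X]-\mathbb E[Y]).$$

Both $\mathcal W_2^2(\mu,\nu)$ and, by (2) and (3), $\mathbb E[\mathcal W_2^2(\bar\mu_n,\nu_n)]$ are infima of such costs. Each therefore changes by this constant, which cancels in the bias. ∎

### A.2 Proof of Proposition 1

Write $w=\mathcal W_2(\mu,\nu)$. By (3), $r(X)=\rho_n$ and $|r(Y)-\rho_n|\le w$. Also $r(Y)\ge w$, because $(Z,Y)$ couples $\mu$ and $\nu$ for each $Z\in\mathcal R$. Hence

$$|\rho_n-w|\le r(Y)\le\rho_n+w.$$

Squaring and subtracting $\rho_n^2+w^2$ gives $-2\rho_nw\le\mathbb E[U]-w^2\le2\rho_nw$. ∎

### A.3 On Example 1

Write the points of the support of $\nu$ as $y=sa+e$, with $s=\pm1$ and $|e|\le\varepsilon$. Define $T(y)=sb+e$ and $f(y)=sb\cdot e+\frac12|e|^2$. Then $T$ pushes $\nu$ forward to $\mu$, and $T=\nabla f$ inside the discs.

Consider the quantity $f(y')-f(y)-T(y)\cdot(y'-y)$. It equals $\frac12|y'-y|^2$ when $y,y'$ lie in the same disc. Otherwise it equals $2a\cdot b+O(\varepsilon)=6+O(\varepsilon)$, uniformly. For small $\varepsilon$ it is therefore nonnegative, so the supremum of the tangent planes of $f$ is a convex extension of $f$ to $\mathbb R^2$. Thus $T$ is the Brenier map, and $\mathcal W_2^2(\mu,\nu)=|a-b|^2=8$.

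The map $T$ is an isometry on each disc. Since $|b|<|a|$, it shortens distances between the two discs when $\varepsilon$ is small, so it is 1-Lipschitz on the support. Finally, both distributions have mean zero, so for $n=1$,

$$\mathbb E[U]=\mathbb E|Y_1|^2-\mathbb E|X_1|^2=|a|^2-|b|^2=4.\qquad∎$$
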